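# All uncertainty is alike up to a constant: Thompson sampling on a fixed number of Gaussian random walks with a common prior

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be uncertain about a reward because it drifts (volatility) or because it is observed with noise (stochasticity). Piray (2026) argues that exploration should distinguish these causes, and proposes an index, CAUSE, that outperforms Thompson sampling in simulations. We determine how much the distinction can be worth. For $K$ Gaussian random-walk arms with a common prior and known parameters, no policy improves on the Bayesian regret of Thompson sampling by more than a factor depending only on $K$. The bound is uniform over all arm-specific volatilities and stochasticities, the prior variance, the horizon and the discount factor, although Thompson sampling chooses from posterior means and variances alone. The proof gives an explicit formula for the optimal regret, up to constants depending on $K$, throughout this parameter space. Two natural families of exploration bonuses have no such guarantee. Over $T$ rounds, CAUSE can lose a factor of order $T$, the largest order possible. Every bonus that is a fixed nondecreasing function of posterior variance can lose a factor of order $\ln T/(\ln\ln T)^2$.

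## 1 Introduction

Posterior variance records how uncertain an agent is, but not why. The same variance may come from a reward that moves quickly and is easy to measure, or from one that barely moves and is hard to measure. Piray [1] proves that the Gittins retirement bonus responds oppositely to these two causes, and builds the distinction into the CAUSE index. In Table 1 of that paper, Thompson sampling incurs between 1.3 and 1.7 times the regret of CAUSE.

How far can this advantage be pushed? One might expect more extreme contrasts between arms, longer horizons or a better policy to make it arbitrarily large.

We show that, for a fixed number of arms, they cannot. In the model of [1], where all arms share a prior, the regret of every policy is at least a constant times that of Thompson sampling. This includes the Bayes-optimal policy tailored to the parameters and the horizon. The agent still uses volatility and stochasticity to update its beliefs. Using them again to choose an action saves only a bounded factor.

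The reason is that Thompson sampling pulls an arm at a rate matched to the chance that it is best. If the arm is informative, these pulls soon remove the uncertainty. If it is not, they continue, but then every policy remains uncertain and makes comparable errors.

We establish three results: (i) an explicit regret lower bound for every policy, on every instance with a common prior; (ii) a matching upper bound for Thompson sampling, with constants depending only on the number of arms; and (iii) examples on which CAUSE, and monotone bonuses based on variance alone, lose unbounded factors.

## 2 Related work

**Competing with the Bayes-optimal policy.** The closest results concern mistakes rather than regret. Sellke and Valiant [2], confirming a conjecture of Guha and Munagala [3], prove that Thompson sampling makes at most twice the optimal expected number of mistakes. They require independent arms that evolve only when played. Here all arms evolve, the best arm changes, and each mistake is weighted by its size. Our constant is much less precise and our argument is different.

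**Regret with drifting rewards.** Slivkins and Upfal [4] bound steady-state regret for reflected Brownian arms. Later bounds cover autoregressive arms [5], general nonstationary environments through information theory [6], and time-varying Gaussian processes [7]. To our knowledge, none compares a policy with the Bayes optimum within a constant that is uniform over heterogeneous volatilities and noise levels. Liu, Kuang and Van Roy [8] show that Thompson sampling can fail badly in other nonstationary models. Liu [9] shows that its behavior depends on how rewards are divided into latent state and noise. We keep the division used in [1].

**Proof ideas.** The lower bound uses the change of measure of Lai and Robbins [10], localized in time as in Garivier and Moulines [11]. The upper bound starts from the exchangeability of the truth and a posterior sample, as in Russo and Van Roy [12]. For static arms our formula recovers the $\ln^2T$ order of Lai [13].

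## 3 Problem setting

There are $K\ge2$ independent arms. Arm $k$ starts at $x_k(0)\sim\mathcal N(0,P)$ and has independent increments $x_k(t)-x_k(t-1)\sim\mathcal N(0,v_k)$. Pulling it in round $t\ge1$ returns $x_k(t)$ plus independent $\mathcal N(0,s_k)$ noise. The parameters $P>0$, $v_k\ge0$ and $s_k>0$ are known. A common nonzero prior mean would change nothing.

Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the arms' paths are independent and $x_k(t)\sim\mathcal N(m_k(t),\Sigma_k(t))$. The Kalman filter gives $\Sigma_k(1)=P+v_k$ and

$$\frac1{\Sigma_k(t+1)-v_k}=\frac1{\Sigma_k(t)}+\frac{\mathbf 1\{a_t=k\}}{s_k},\tag{1}$$

where $a_t$ is the arm pulled. In particular, $v_k\le\Sigma_k(t)\le P+v_kt$.

Thompson sampling (TS) [14] draws $\theta_k\sim\mathcal N(m_k,\Sigma_k)$ independently and pulls the arm with the largest draw. The regret of a possibly randomized policy $\pi$ is

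$$R_T(\pi)=\mathbb E\sum_{t=1}^T\Big[\max_kx_k(t)-x_{a_t}(t)\Big],\qquad R_T^*=\inf_\pi R_T(\pi).$$

The discounted regret $R_\gamma$ sums over all rounds with weights $\gamma^{t-1}$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $K$.

## 4 Volatility, stochasticity, and the optimal regret

We first define an explicit quantity, then show that it bounds every policy from below and Thompson sampling from above.

### 4.1 The regret profile

Fix an ordered pair of distinct arms $(j,k)$, and put

$$V=v_j+v_k,\qquad W=2P+VT,\qquad Q=\max(P,v_jT).$$

For a gap size $h>0$, with $1/0=\infty$, define

$$D=\min\Big(T,\frac{h^2}V\Big),\qquad L=\ln\Big(e+\frac{D}{1+s_j/h^2}\Big),$$

$$\tau=\min\Big(T,\frac{h^2}{Lv_j}\Big),\qquad n=\min\Big(\tau,\,1+\frac{s_jL}{h^2}\Big),\qquad J=\frac T\tau\cdot\frac{h+\sqrt{V\tau}}{\sqrt W}.$$

Informally, a gap of size $h$ lasts $D$ rounds and is worth resolving to error probability $e^{-L}$. Doing so takes $n$ pulls of arm $j$, whose information stays useful for $\tau$ rounds. The task recurs $J$ times on average.

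Let $\mathcal H_{jk}$ be the set of $h\in2^{\mathbb Z}$ with $V/16\le h^2\le\min(W,LQ)$. The *regret profile* is

$$\Psi_T=\sum_{j\ne k}\ \sum_{h\in\mathcal H_{jk}}\Gamma_{jk}(h),\qquad \Gamma_{jk}(h)=h\,J\min\big(n,\sqrt{nD}\big).\tag{2}$$

For static arms with $P=s_k=1$, it has order $\ln^2T$. For a fixed instance with positive volatilities, it has order $\sqrt T\ln^2T$, with constants depending on the instance.

### 4.2 No policy falls below the profile

**Theorem 1 (Lower bound).** *For every instance of Section 3, every $T\ge1$ and every policy $\pi$, we have $R_T(\pi)\gtrsim\Psi_T$.*

The proof, in Appendix B, pairs latent paths on which arm $j$ is slightly worse than arm $k$ with paths on which it is slightly better. A policy must either pay to distinguish them or err on one of them.

### 4.3 Thompson sampling attains the profile

**Theorem 2 (Upper bound).** *For every instance of Section 3 and every $T\ge1$, we have $R_T(\mathrm{TS})\lesssim\Psi_T$.*

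The proof is in Appendix C. Its hardest case is a slow, noisy arm facing a fast rival. Each near-tie ends before the slow arm can be measured, so counting pulls does not suffice. However, the rival often falls below the slow arm after a near-tie, and Thompson sampling then measures that arm cheaply. Only about $\sqrt{nD}$ near-tied rounds pass before it collects $n$ observations.

**Corollary 3 (The value of knowing the cause).** *There is a constant $C_K$ such that, for every instance of Section 3, every policy $\pi$, every $T\ge1$ and every $\gamma\in(0,1)$,*

$$R_T(\mathrm{TS})\le C_KR_T(\pi),\qquad R_\gamma(\mathrm{TS})\le C_KR_\gamma(\pi).$$

*Proof.* Combine the two theorems, and use $R_\gamma=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}R_T$. ∎

## 5 Two families of bonuses lose unbounded factors

An index policy pulls an arm maximizing $m_k$ plus a bonus. Call it *$b$-bounded* if the bonus always lies in $[0,b\sqrt{\Sigma_k}]$. The CAUSE bonus has the form $c\Sigma S/\sqrt{1+(\pi/8)\Sigma S^2}$ with $S>0$ and $0<c<1$. It is therefore $1.6$-bounded, whatever discount factor it uses.

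**Proposition 4 (Bounded bonuses).** *Fix $b$. The following hold for every $b$-bounded policy $\pi$ and all large $T$.*

*(a) On some two-armed static instance, $R_T(\pi)\ge c_bT\,R_T^*$, with $c_b>0$.*

*(b) On each fixed instance with all $v_k>0$, we have $R_T(\pi)\ge cT^{3/2}$ and $R_T(\mathrm{TS})\le C\sqrt T\ln^2T$. Here the constants and the threshold for $T$ depend on $b$ and the instance.*

The order in (a) is the worst possible, since every policy has regret $\lesssim T\max_{j\ne k}\sqrt W\lesssim TR_T^*$ by (3) below. Taking $T=\lceil H\rceil$ in (b), with $H=1/(1-\gamma)$, shows that the discounted regret of CAUSE exceeds that of Thompson sampling by a factor $\Omega(H/\ln^2H)$. The ranking observed in [1] thus reverses as $\gamma\to1$.

A larger bonus does not restore a uniform guarantee if it ignores the cause of uncertainty.

**Proposition 5 (Cause-blind bonuses).** *Let $T$ be large, and let $\beta:(0,\infty)\to[0,\infty)$ be nondecreasing, possibly depending on $T$. On some two-armed static instance, the policy $\pi$ with index $m_k+\beta(\Sigma_k)$ satisfies*

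$$R_T(\pi)\gtrsim\frac{\ln T}{(\ln\ln T)^2}\,R_T^*.$$

Both propositions are proved in Appendix D.

## 6 Discussion

For a fixed number of Gaussian random-walk arms with a common prior, heterogeneous noise cannot give any policy an unbounded regret advantage over Thompson sampling. This bears on the distinction between random and directed exploration [15]. Posterior sampling needs only the amount of uncertainty to stay within a constant of the optimum, while a fixed monotone bonus needs more.

The constant from our proof is large and grows rapidly with $K$. The result therefore leaves room for useful gains such as those in [1], and we do not know whether the dependence on $K$ is necessary.

The common prior mean cannot simply be dropped. With two arms, $T=1$ and prior means $g$ standard deviations apart, Thompson sampling has $\varphi(g)/(\varphi(g)-g\bar\Phi(g))\sim g^2$ times the optimal regret. Here and below, $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail.

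## Appendix A. Preliminaries

For a fixed pair $(j,k)$, write $s=s_j$, $G=x_j-x_k$ and $z=\max_{i\ne j,k}x_i$, with $z=-\infty$ if $K=2$. The gap $G$ is a Gaussian random walk with step variance $V$ and $G(0)\sim\mathcal N(0,2P)$. We drop the subscripts on $\Gamma$ and $\mathcal H$.

We use three facts about the profile.

**(F1)** Both $L$ and $h^2/L$ are nondecreasing in $h$, and $L(h')\le L(h)+4\ln(h'/h)$ for $h'\ge h$. Doubling $h$ changes $\Gamma$ by a bounded factor.

Indeed, $0\le dL/d\ln h\le4(1-e^{1-L})\le\min(4,2L)$ wherever the derivative exists.

**(F2)** Always $\tau\ge D/L$. If $h^2\ge V/100$, then $D,\tau,n\gtrsim1$.

This follows from $v_j\le V$ and $1\le L\le\ln(e+D)$.

**(F3)** If $L<2$, then $D\lesssim n$. If $L\ge2$, then

$$n\asymp1+sL/h^2,\qquad De^{-L}\lesssim n\lesssim DLe^{-L}\lesssim D/L.$$

In the first case, $D\lesssim1+s/h^2$ and $D\le2\tau$. In the second, $1+s/h^2\asymp De^{-L}$, so $1+sL/h^2\lesssim DLe^{-L}\lesssim D/L\le\tau$.

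## Appendix B. Proof of Theorem 1

Fix a policy. Its expected reward is $0$ in round 1. In round $t\ge2$ it is at most $\mathbb E\max_ix_i(t-1)$, because $a_t$ is independent of that round's increments. Telescoping gives, for every pair,

$$R_T\ge\mathbb E\max_ix_i(T)\ge\sqrt{W/2\pi}.\tag{3}$$

It suffices to prove $\sum_{h\in\mathcal H}\Gamma(h)\lesssim R_T$ for each pair. For $h^2\le W$ we have $\Gamma(h)\le hJ\tau\le2hT$, so (3) settles $T<100$. Assume $T\ge100$.

A *$\delta$-mistake* is a round with regret at least $\delta$. If $M(\delta)$ is their expected number, then

$$\sum_{\delta\in2^{\mathbb Z}}\delta M(\delta)\le2R_T.\tag{4}$$

**Lemma 6.** *If $V/100\le h^2\le W$ and $h^2\le\max(P,Lv_jT)$, then $hM(h/32)\gtrsim\Gamma(h)$.*

We prove this in B.1–B.3. Put $\delta=h/32$, $\ell=\lceil\tau/20\rceil\asymp\tau$ and $q=\min(n,\sqrt{nD})$.

### B.1 Blocks and shifts

*Drift construction, when $h^2\le Lv_jT$.* Take $\gtrsim T/\tau$ disjoint blocks $(t_0,t_0+3\ell]$ within the horizon, with $t_0\ge T/2$. Call the first $\ell$ rounds of a block its *ramp*. For a given block, the shift $\mathsf S$ adds $3\delta/\ell$ to each increment of $x_j$ in the ramp. Set

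$$\kappa=\sqrt{V\ell},\qquad Z=\frac{x_j(t_0+\ell)-x_j(t_0)}{\sqrt{v_j\ell}},\qquad\eta=\frac{3\delta}{\sqrt{v_j\ell}}.$$

*Prior construction, otherwise.* Here $\tau=T$ and $h^2\le P$. Take one block $(0,T]$, with $t_0=0$ and an empty ramp. The shift adds $3\delta$ to the whole path of arm $j$. Set

$$\kappa=\min(\sqrt{V\ell},\sqrt P),\qquad Z=x_j(0)/\sqrt P,\qquad\eta=3\delta/\sqrt P.$$

In both constructions $\eta^2\le180L/1024$. For every nonnegative function $f$ of the latent paths, the Gaussian shift formula gives

$$\mathbb Ef(x)=\mathbb E\big[f(\mathsf Sx)e^{-\eta Z-\eta^2/2}\big].\tag{5}$$

In either construction, choose a window length $\lambda\le\ell$ and a budget $B$ as follows.

- *Case I: $L\ge2$ or $s\le h^2$.* Take $\lambda=\lceil D/(20L)\rceil$ and $B=sL/h^2$. Then $V\lambda\lesssim h^2$ and $\lambda e^{-L/4}\gtrsim n$. The latter follows from (F3) if $L\ge2$, and from $n<3$ otherwise.
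- *Case II: $L<2$ and $s>h^2$.* Take $\lambda=\lceil n/20\rceil$ and $B=2\lambda\lesssim s/h^2$.

### B.2 A difficult encounter

For each block we construct an event $\mathcal E$, determined by the latent paths, with

$$\mathbb P(\mathcal E)\gtrsim(h+\sqrt{V\tau})/\sqrt W.\tag{6}$$

On $\mathcal E$, the block will contain a window $[\rho,\rho+\lambda)$ after the ramp such that:

1. $G\le-\delta$ in all rounds of the block before $\rho$, and in Case I also throughout the window.
2. The set $\mathcal I$ of window rounds with $-2\delta\le G\le-\delta$ and $x_k\ge z$ has size $\gtrsim\lambda$ in Case I, and $\gtrsim q$ in Case II.
3. $Z\le A_0$, for a constant $A_0$ depending only on $K$.

*Approach.* Require $G(t_0)\in[-1.6\delta-2\kappa,\,-1.5\delta-\kappa]$. This interval has width $\asymp\delta+\kappa$ and lies within a bounded number of standard deviations of zero. Its probability is $\gtrsim(\delta+\kappa)/\sqrt W$ in the drift construction and $\gtrsim(\delta+\kappa)/\sqrt P$ in the prior construction. Both are at least a constant times the right side of (6). Each further requirement will cost only a constant factor.

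Require $|G(0)|\lesssim\sqrt P$. This is automatic in the prior construction. In the drift construction, given $G(t_0)$ in the interval above, $G(0)$ has mean $O(\sqrt P)$ and variance at most $2P$.

Require that $G$ stay within $\kappa$ of $G(t_0)$ during the ramp. Let $\rho$ be the first subsequent round with $G\ge-1.6\delta$. It occurs within $\ell$ rounds with probability at least $\bar\Phi(3)$.

Also require $G(\rho)\le-1.4\delta$. The step into round $\rho$ has variance $V\lesssim\delta^2$ and starts at or below $-1.5\delta$. If it starts below $-1.6\delta$, its overshoot is stochastically at most $|\mathcal N(0,V)|$, since the Gaussian hazard rate is increasing. Otherwise, a step in $[0,0.1\delta]$ suffices. In either case the conditional probability is $\gtrsim1$.

*Window.* In Case I, $V\lambda\lesssim\delta^2$, so $G$ stays in $[-2\delta,-\delta]$ throughout the window with probability $\gtrsim1$.

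In Case II, the expected number of visits to this interval has order

$$\sum_{0\le i<\lambda}\min\big(1,\delta/\sqrt{Vi}\big)\gtrsim\min(\lambda,\sqrt{\lambda D})\gtrsim q.$$

The same sum bounds the expected number of visits from any starting point, up to a constant. By the Markov property, the second moment is at most a constant times the squared mean. The Paley–Zygmund inequality gives $\gtrsim q$ visits with probability $\gtrsim1$.

*Other arms.* Condition on the entire path of $G$. At a visit $t$, the variable $x_k(t)$ is Gaussian, with variance at least $P/2$ and mean

$$-\tfrac12G(0)-\tfrac{v_k}V\big(G(t)-G(0)\big)\ge-\tfrac12|G(0)|.$$

The second term is absent if $V=0$. The other arms are independent and centered, so $x_k(t)\ge0\ge z(t)$ has conditional probability at least some $c_0\gtrsim1$. Hence, with probability at least $c_0/2$, at least a fraction $c_0/2$ of the visits belong to $\mathcal I$.

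Finally, given $G$, the variable $Z$ is Gaussian with bounded mean and variance at most 1. Choose $A_0$ so that $\mathbb P(Z>A_0\mid G)\le c_0/4$. This completes the construction.

### B.3 Change of measure

Let $\mathbb P_x$ be the law of the interaction given latent paths $x$. Let $\mu(x)$ be the expected number of $\delta$-mistakes in the block under this law.

Fix $x\in\mathcal E$, and with it the window and $\mathcal I$. Let $F$ be the event that arm $j$ is pulled at most $B$ times between the start of the block and the end of the window, and in at most half the rounds of $\mathcal I$.

Suppose $\mathbb P_x(F)\le1/2$. Pulling $j$ in more than half of $\mathcal I$ gives $\gtrsim q$ mistakes. By property 1, exceeding the budget gives at least $\max(1,B)\ge n/2$ mistakes in Case I and at least $\lambda$ in Case II. Thus $\mu(x)\gtrsim q$.

Suppose instead $\mathbb P_x(F)>1/2$. Let $\Lambda=d\mathbb P_x/d\mathbb P_{\mathsf Sx}$ on the history through the window. Write $d_t\in[0,3\delta]$ for the shift of $x_j(t)$, which vanishes before the block. The Gaussian exponential martingale gives

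$$\mathbb E_{\mathsf Sx}\Big[\Lambda^2\exp\Big(-\sum_t\mathbf 1\{a_t=j\}\,d_t^2/s\Big)\Big]=1,$$

where the sum runs through the window. By Cauchy–Schwarz,

$$\mathbb P_{\mathsf Sx}(F)\ge\mathbb P_x(F)^2e^{-9\delta^2B/s}.$$

Under $\mathsf Sx$, arm $j$ beats every other arm by at least $\delta$ in each round of $\mathcal I$. Therefore $\mu(\mathsf Sx)\gtrsim|\mathcal I|e^{-9\delta^2B/s}$. Property 3 gives $e^{-\eta Z-\eta^2/2}\gtrsim e^{-\eta^2}$. The total exponent $\eta^2+9\delta^2B/s$ is at most $189L/1024<L/4$ in Case I and is bounded in Case II.

In all cases, then,

$$\mu(x)+\mu(\mathsf Sx)e^{-\eta Z-\eta^2/2}\gtrsim q\qquad(x\in\mathcal E).$$

By (5), $\mathbb E\mu\gtrsim q\,\mathbb P(\mathcal E)$. Summing over the disjoint blocks and using (6) gives $M(\delta)\gtrsim Jq$. This proves Lemma 6. ∎

### B.4 Summing over gap sizes

Lemma 6 and (4) account for every $h\in\mathcal H$ except those with $h^2>\max(P,Lv_jT)$. Any such $h$ satisfies $\tau=T$ and $P<h^2\le LP$.

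If one exists, then $h^2\ge V/16$ gives $P\ge h^2/\ln(e+h^2/V)\ge V/17$ when $V>0$. So, whether or not $V=0$, Lemma 6 applies to the largest $h_0\in2^{\mathbb Z}$ with $h_0^2\le P$. Thus $\Gamma(h_0)\lesssim R_T$.

If $L(h_0)<2$, the remaining sizes obey $(h/h_0)^2\le8+16\ln(h/h_0)$. They lie within a bounded factor of $h_0$, so they contribute $\lesssim\Gamma(h_0)$ by (F1).

If $L(h_0)\ge2$, use $\Gamma(h)\le2h+2sL(h)/h$ for each remaining size. By (F1), their sum is $\lesssim\sqrt W+sL(h_0)/h_0$. Since $J(h_0)\ge(h_0+\sqrt{VT})/\sqrt W\gtrsim1$, fact (F3) gives $sL(h_0)/h_0\lesssim\Gamma(h_0)$. Together with (3), this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 Reduction to pairs

Given $\mathcal F_t$, the sample $\theta$ and the state $x(t)$ are independent and identically distributed. The conditional regret is therefore

$$\sum_j\mathbb E\big[(\theta_j-m_j)\mathbf 1\{a_t=j\}\mid\mathcal F_t\big]=\sum_{j\ne k}\Sigma_jp_{jk},\qquad p_{jk}=\int f_jf_k\prod_{i\ne j,k}F_i,$$

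where $f_i$ and $F_i$ are the posterior densities and distribution functions. The equality uses $\int_a^\infty(x-m_j)f_j(x)\,dx=\Sigma_jf_j(a)$.

Since $p_{jk}=p_{kj}$, we may keep only the terms with $\Sigma_k\le\Sigma_j$, at the cost of a factor 2. Fix such a pair. Say that round $t$ has *scale* $h\in2^{\mathbb Z}$ if

$$\Sigma_k\le\Sigma_j,\qquad h/2<\max\big(|m_j-m_k|,\sqrt{\Sigma_j}\big)\le h.$$

This is an $\mathcal F_t$-measurable condition, and it implies $V\le2h^2$. Let $U(h)$ be the expected sum of $\Sigma_jp_{jk}$ over rounds of scale $h$. We must show $\sum_hU(h)\lesssim\sum_{h\in\mathcal H}\Gamma(h)$.

In a round of scale $h$, with $w=(z-m_j)^+/\sqrt{\Sigma_j}$ and an absolute constant $c>0$, we have two bounds:

$$\Sigma_jp_{jk}\le3h\,\mathbb P(a_t=j\mid\mathcal F_t),\tag{7}$$

$$\Sigma_jp_{jk}\lesssim h\,e^{-ch^2/\Sigma_j}\,\mathbb E\big[e^{-0.45w^2}\mid\mathcal F_t\big].\tag{8}$$

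To prove them, work conditionally on $\mathcal F_t$. If $f_G$ is the density of $G$, then $p_{jk}=f_G(0)\mathbb P(x_j\ge z\mid G=0)$. The conditional law of $x_j$ increases stochastically with $G$, so

$$p_{jk}\le f_G(0)\,\mathbb P(x_j\ge z\mid G\ge0)=\frac{f_G(0)}{\mathbb P(G\ge0)}\,\mathbb P(a_t=j).$$

The inequality $\varphi(a)/\bar\Phi(a)\le1+|a|$ now gives (7).

For (8), put $u=(x_k-m_j)/\sqrt{\Sigma_j}$. On $\{x_k\ge z\}$ we have $|u|\ge w$. By independence of $x_k$ and $z$,

$$\Sigma_jp_{jk}=\sqrt{\Sigma_j}\,\mathbb E\big[\varphi(u)\mathbf 1\{x_k\ge z\}\big]\le h\,\mathbb Ee^{-0.05u^2}\,\mathbb Ee^{-0.45w^2}.$$

If $\sqrt{\Sigma_j}>h/2$, this already gives (8). Otherwise $|m_j-m_k|>h/2$, so either $|x_k-m_j|>h/4$ or $|x_k-m_k|>h/4$. As $\Sigma_k\le\Sigma_j$, it follows that $\mathbb Ee^{-0.05u^2}\lesssim e^{-ch^2/\Sigma_j}$.

### C.2 Counting encounters and pulls

Fix $h$ with $V\le2h^2$ and a variance level $0<y\le h^2$. Put

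$$\tau_y=\min(T,y/v_j),\qquad n_y=1+s/y,\qquad J_y=\frac T{\tau_y}\cdot\frac{h+\sqrt{V\tau_y}}{\sqrt W}\,e^{-h^2/(8W)}.$$

Divide the horizon into blocks of length $\ell=\lceil\tau_y/100\rceil$, the last possibly shorter. Between two rounds of a block, drift adds at most $y/100$ to $\Sigma_j$.

**Lemma 7.** *(a) The expected number of blocks containing a round of scale $h$ is $\lesssim J_y$.*

*(b) Given a round $\rho$, let $\sigma$ be the first round from $\rho$ onward in its block with $\Sigma_j\le0.99y$, or the round after the block if there is none. Then $\Sigma_j\le y$ from $\sigma$ to the end of the block, and arm $j$ is pulled at most $2n_y$ times in $[\rho,\sigma)$.*

*Proof.* (a) At the first round of scale $h$ in a block, the posterior probability of $|G|\le3h$ is at least $1/2$. So the probability that such a round exists is at most twice the probability that $|G|\le3h$ somewhere in the block.

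The value of $G$ in the block's first round is independent of its later increments, whose maximal displacement has mean $\lesssim\sqrt{V\ell}$. For the $i$th block, the Gaussian density bound therefore gives a probability

$$\lesssim(h+\sqrt{V\ell})/\sqrt{2P+Vi\ell}.$$

For $i=1$ and $V\ell\ge2P$, this bound holds trivially. Sum over the $\lceil T/\ell\rceil$ blocks and use $\sqrt{V\ell}\lesssim h+\sqrt{V\tau_y}$. This proves (a) when $h\le2\sqrt W$.

If $h>2\sqrt W$, a round of scale $h$ has $|m_j-m_k|>h/2$. At the first such round, $|G|>h/2$ with posterior probability at least $1/2$. By Lévy's maximal inequality, each block contains such a round with probability $\lesssim e^{-h^2/(8W)}$, which again proves (a).

(b) The first claim follows from the bound on drift. When $t$ and $t+1$ both lie in $[\rho,\sigma)$, equation (1) gives

$$\frac1{\Sigma_j(t+1)}\ge\frac1{\Sigma_j(t)}+\frac{\mathbf 1\{a_t=j\}}s-\frac{2v_j}{y^2}.$$

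Summing, and counting the last round separately, bounds the number of pulls by $1+2s/y$. ∎

### C.3 Near-ties produce observations

Call a round *relevant* if it has scale $h$ and $y<\Sigma_j\le1.01y$.

**Lemma 8.**

$$\mathbb E\sum_{t\text{ relevant}}e^{-0.45w(t)^2}\lesssim J_y\Big(D+\sqrt{D\min(n_y,\tau_y)}\Big).$$

*Proof.* Consider a block with a relevant round. Let $\rho$ be the first, and condition on $\mathcal F_\rho$. By Lemma 7(b), all relevant rounds of the block lie in $[\rho,\sigma)$.

For an integer $b\ge1$, call a relevant round of this block *marked* if

$$z\le m_j+b\sqrt y\quad\text{and}\quad|x_k-m_k|\le h.$$

Let $N_b$ count the marked rounds. Given $\mathcal F_t$ and $z$, the second condition has probability at least $1/2$. Also, in a relevant round,

$$e^{-0.45w^2}\le\sum_{b\ge1}e^{-0.44(b-1)^2}\mathbf 1\{z\le m_j+b\sqrt y\}.$$

By Lemma 7(a), it is enough to prove

$$\mathbb EN_b\lesssim e^{0.3b^2}\Big(D+\sqrt{D\min(n_y,\tau_y)}\Big).\tag{9}$$

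This is trivial if $D=T$, so assume $D=h^2/V\ge1/2$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the states of all arms other than $j$ through round $t$. Being marked is $\mathcal G_t$-measurable. Given $\mathcal G_t$, we still have $x_j(t)\sim\mathcal N(m_j,\Sigma_j)$, and $m_j$ is a martingale in this filtration.

*Marked rounds in a window.* In a marked round, $|G|\le3h$ with conditional probability at least $1/2$. On the other hand, $\mathbb P(|G(t+i)|\le3h\mid\mathcal G_t)\lesssim\sqrt{D/i}$ for $i\ge1$. Consequently, a window of $\lambda$ rounds beginning at a $\mathcal G$-stopping time contains, in conditional expectation,

$$\lesssim\sqrt{\lambda D}\quad\text{marked rounds}.\tag{10}$$

Taking $\lambda=\ell$ gives $\mathbb EN_b\lesssim D+\sqrt{D\tau_y}$. If $v_j>V/2$, then $\tau_y\le2D$ and (9) follows. It remains to obtain the bound involving $n_y$ when $v_k\ge V/2$.

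*Opportunities to pull.* Put $p=2^{-K}\bar\Phi(2\sqrt2)$ and $A_1=2/\sqrt p$. Call a round *open* if

$$\max_{i\ne j}x_i\le m_j+(b+A_1)\sqrt y.$$

The samples of the other arms have the same conditional law as their states. On $[\rho,\sigma)$, where $\Sigma_j>0.99y$, it follows that

$$\mathbb P(a_t=j\mid\mathcal F_t)\ge\omega\,\mathbb P(t\text{ open}\mid\mathcal F_t),\qquad\omega=\bar\Phi\big(1.01(b+A_1)\big)\gtrsim e^{-0.6b^2}.$$

By Lemma 7(b), the expected number of open rounds in $[\rho,\sigma)$ is at most $2n_y/\omega$.

*Trials.* Put $\lambda=2\lceil D+n_y/\omega\rceil$. Start a trial of $\lambda$ rounds at the first marked round. After it ends, start another at the next marked round, and so on.

Suppose a trial starts at $t$, let $\lambda/2\le i<\lambda$, and suppose $t+i$ is in the block. Since $v_ki\ge h^2/2$, with conditional probability at least $p$, arm $k$ falls by $2h$ or more over these $i$ rounds and no arm other than $j$ has a positive net increment. All arms other than $j$ are then at most $m_j(t)+b\sqrt y$. Moreover,

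$$\mathbb E\big[(m_j(t+i)-m_j(t))^2\mid\mathcal G_t\big]\le\Sigma_j(t)+v_ji\le1.02y.$$

By Chebyshev's inequality, $m_j$ falls by more than $A_1\sqrt y$ with probability at most $p/2$. So round $t+i$ is open with conditional probability at least $p/2$. If $t+i$ lies beyond the block, then $t+i\ge\sigma$.

Each trial thus contains, in conditional expectation, at least $p\lambda/4$ rounds that are open or at least $\sigma$. Trials are disjoint and start before $\sigma$, so they cover at most $\lambda$ rounds from $\sigma$ onward. Hence

$$\frac{p\lambda}4\,\mathbb E[\text{number of trials}]\le\frac{2n_y}\omega+\lambda\le2\lambda.$$

The trials cover all marked rounds. By (10),

$$\mathbb EN_b\lesssim\sqrt{\lambda D}\lesssim e^{0.3b^2}\big(D+\sqrt{Dn_y}\big).$$

This proves (9). ∎

### C.4 Summing over variances and scales

Use the levels $y=h^2/g$ with $g\in\{1.01^i:i\ge1\}$. Every round of scale $h$ is relevant at exactly one of them. The definitions give

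$$J_y\le gJe^{-h^2/(8W)},\qquad\min(n_y,\tau_y)\le\max(g,L)\,n.$$

By (8) and Lemma 8, there is an absolute constant $A\ge1$ such that, whenever $g_0\ge L/2$, the levels $g\ge g_0$ contribute

$$\lesssim hJe^{-h^2/(8W)}\,e^{-g_0/A}\big(D+\sqrt{nD}\big)\tag{11}$$

to $U(h)$.

If $L<2$, take $g_0=1$ and use $D\lesssim n$.

If $L\ge2$, take $g_0=AL$ and use $e^{-L}(D+\sqrt{nD})\lesssim n\lesssim D$. The rounds not covered have $\Sigma_j>y$ for $y=h^2/(AL)$. By (7) and Lemma 7, they contribute $\lesssim hJ_yn_y\lesssim hJn\,e^{-h^2/(8W)}$.

In both cases,

$$U(h)\lesssim\Gamma(h)\,e^{-h^2/(8W)}.\tag{12}$$

It remains to handle scales outside $\mathcal H$. If any round has $\Sigma_k\le\Sigma_j$, then $V\le2\Sigma_j\le4Q$. So $\mathcal H$ contains a power of two in $[\sqrt V/4,\sqrt V/2]$, or all sufficiently small powers if $V=0$. Let $h_*=\max\mathcal H$. By (F1), every occurring scale $h\le h_*$ belongs to $\mathcal H$.

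For $h=rh_*>h_*$, we claim that $U(h)\lesssim\Gamma(h)e^{-c'r^2}$ for an absolute $c'>0$. If $4h_*^2>W$, this follows from (12). Otherwise, maximality gives $4h_*^2>L(h_*)Q$. Since $\Sigma_j\le2Q$, only levels

$$g\ge g_0:=r^2L(h_*)/8$$

occur. By (F1), $g_0\ge2AL(h)$ once $r$ exceeds an absolute constant. Then $e^{-g_0/A}\le e^{-L(h)}e^{-r^2/(16A)}$, and (11) with (F3) proves the claim. For bounded $r$, it follows from (12).

By (F1), $\Gamma(rh_*)/\Gamma(h_*)$ grows at most polynomially in $r$. Thus $\sum_{h>h_*}U(h)\lesssim\Gamma(h_*)$. Summing (12) over the other scales, and then over pairs, proves Theorem 2. ∎

## Appendix D. Proofs for exploration bonuses

For two static arms with common noise $s$, Theorem 2 gives

$$R_T^*\lesssim\frac1{\sqrt P}\sum_{h\in2^{\mathbb Z},\ h^2\le2P}\min\big(h^2T,\ h^2+sL\big),\qquad L\le\ln\big(e+T\min(1,h^2/s)\big).\tag{13}$$

### D.1 Proof of Proposition 4

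(a) Take $v_1=v_2=0$, $P=1$ and $s_1=s_2=T^{-2}$. Splitting (13) at $h=1/T$ gives $R_T^*\lesssim1$.

Relabel the first arm pulled as arm 1. Consider the event that $x_1\in[b+2,b+3]$, $x_2\in[b+4,b+5]$, and all observation noises have magnitude at most $1/2$. For large $T$, its probability is $\gtrsim e^{-(b+5)^2}$.

On this event, $m_1\ge(b+1.5)/(1+T^{-2})>b$ after the first round, while the index of arm 2 is at most $b$. Arm 2 is never pulled, so

$$R_T(\pi)\gtrsim Te^{-(b+5)^2}.\tag{14}$$

(b) Constants may now depend on $b$ and the instance. There are $O(\ln T)$ scales in (2), each with $n=O(1)$ and $\Gamma=O(\sqrt T\ln T)$. Theorem 2 gives the bound for Thompson sampling.

Let $B=4+b\max_k\sqrt{P+v_k}$, so that all bonuses are at most $(B-4)\sqrt T$. Define continuous, piecewise linear paths on $[0,1]$:

- $f_1$ rises from $0$ to $B$ on $[0,1/4]$ and is then constant.
- $f_2$ is zero until $1/2$, rises to $2B$ at $3/4$, and is then constant.
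- All other $f_k$ are zero.

By Donsker's theorem and the full support of Wiener measure, with probability bounded below, every $x_k(t)/\sqrt T$ stays within $1/2$ of $f_k(t/T)$. With probability tending to one, all noises have magnitude at most $\sqrt T/2$. Work on both events.

If arm 1 is pulled fewer than $T/8$ times in $[T/4,T/2]$, the regret is of order at least $T^{3/2}$.

Otherwise, note that a posterior mean is a convex combination of zero and the observed rewards, and that arm 1's Kalman gain is at least $v_1/(v_1+s_1)$. The weight on information from before $T/4$ is therefore exponentially small, and $m_1\ge(B-2)\sqrt T$ in all rounds after $T/2$. Every other arm enters this period with mean at most $\sqrt T$. Its index stays at most $(B-3)\sqrt T$, so it is never pulled again. The last quarter then incurs regret of order $T^{3/2}$. ∎

### D.2 Proof of Proposition 5

Subtract a constant so that $\beta(0+)=0$, and write $\Lambda=\ln T$.

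Suppose $\beta(P)\le\sqrt{P\Lambda}/2$ for some $P$. Rescale the example in D.1(a) to this prior variance. That argument bounds only the bonus of the unpulled arm from above, so (14) applies with $b=\sqrt\Lambda/2$. For large $T$, the regret ratio is $\gtrsim\sqrt T$.

Otherwise, some $y>0$ satisfies

$$\beta(2y)-\beta(y)>\sqrt{y\Lambda}/5.$$

If none did, telescoping would give $\beta(1)\le\frac{\sqrt\Lambda}5\sum_{i\ge1}2^{-i/2}<\sqrt\Lambda/2$.

Take two static arms with $P=y\Lambda/900$ and $s=yT/2$. The bonus difference above exceeds $6\sqrt P$. An arm with at least $T/2$ pulls has variance at most $y$. For large $T$, an arm with at most $T/5$ pulls has variance at least $2y$.

The martingale $m_1-m_2$ has variance at most $2P$, so it stays within $6\sqrt P$ of zero with probability at least $17/18$. On that event, an arm with at least $T/2$ pulls is never chosen while the other has at most $T/5$. Both arms therefore receive more than $T/5$ pulls. Since $|x_1-x_2|\ge\sqrt P$ with probability greater than $0.47$, we obtain $R_T(\pi)\gtrsim T\sqrt P$.

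In (13), the scales with $h^2\le s/T$ contribute $\lesssim s/\sqrt P$. There are $O(\ln\Lambda)$ other scales, each with $L=O(\ln\Lambda)$. As $s=450PT/\Lambda$,

$$R_T^*\lesssim\sqrt P+\frac{s\ln^2\Lambda}{\sqrt P}\lesssim T\sqrt P\,\frac{\ln^2\Lambda}{\Lambda}.$$

Dividing the two bounds proves the proposition. ∎
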